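# Cyclic Forgetting with Few Distinct Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeong, Kong, Needell, Swartworth and Ward showed that the numerical ranges of products of $n$ orthogonal projections fill a sinusoidal spiral of order $n+1$. They deduced that $m$ passes through a cycle of $n$ linear tasks leave forgetting $O(n^2/m)$. We ask how many *distinct* projections the spiral needs. We prove that products of length $n$ in $T$ distinct projections fill a region lying between two spirals of order $n^{1-\Theta(1/T)}$. So $\Theta(1/\epsilon)$ distinct projections are necessary and sufficient for order $n^{1-\epsilon}$, however long the product is. As a consequence, the worst-case forgetting on a cycle of length $n$ with $T$ distinct tasks is $n^{2-\Theta(1/T)}/m$ for $m\ge n^2$.

## 1 Introduction

A continual learner fits one task at a time, and each fit may undo some of the earlier ones. For jointly solvable linear regression tasks, each fit is an orthogonal projection, so a pass through a cyclic schedule is a product of projections [Evr+22]. Jeong et al. [Jeo+23] determined where the numerical range of such a product can lie, and obtained a forgetting bound that is free of the dimension.

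Their bound depends only on the length of the cycle, and their extremal products use a new projection at every step. Yet a long cycle may contain few distinct tasks: a year has many days, but few kinds of day. We ask whether it is the length of the cycle or the number of distinct tasks that makes the spiral large. The answer is that a bounded number of tasks, suitably ordered, does almost as much as a new task at every step. We determine the order of the remaining loss in the exponent.

### 1.1 Problem Setup

We use the normalizations of [Jeo+23], but write $n$ for the length of the cycle and reserve $T$ for the number of distinct tasks. Task $i$ is a real matrix $X_i$ with $\|X_i\|\le1$. Learning it applies the orthogonal projection $P_i$ onto $V_i=\ker X_i$. A cycle is a *word* $\mathbf i=(i_1,\dots,i_n)$ in the *letters* $1,\dots,T$, and one pass applies $A=P_{i_n}\cdots P_{i_1}$. The worst-case forgetting after $m$ passes is
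$$F(n,T,m):=\sup\ \frac1n\sum_{t=1}^n\|X_{i_t}A^mw_0\|^2,$$
where the supremum is over dimensions, tasks, words and unit vectors $w_0$.

The numerical range of $A$ is $W(A)=\{\langle x,Ax\rangle:\|x\|=1\}$. Let $\mathcal W_{\mathbf i}$ be the union of $W(A)$ over all choices of complex subspaces $V_1,\dots,V_T$. Let $\mathcal W(n,T)$ be the union of $\mathcal W_{\mathbf i}$ over all words. The result of [Jeo+23] is that $\mathcal W(n,n)=\Gamma_{n+1}$, where the filled sinusoidal spiral of *order* $k$ is
$$\Gamma_k=\Big\{re^{i\theta}:\ |\theta|\le\pi,\ \ 0\le r\le\Big(\frac{\cos(\pi/k)}{\cos((\pi-|\theta|)/k)}\Big)^k\Big\}.$$

### 1.2 Observations

We have $\|X_iw\|\le\operatorname{dist}(w,V_i)$, with equality for $X_i=I-P_i$. Real tasks can be complexified, and complex tasks can be viewed as real tasks in twice the dimension. We may therefore work over $\mathbb C$.

The set $\mathcal W_{\mathbf i}$ contains $1$, and direct sums show that it is convex. It is also compact. Indeed, replacing each $V_i$ by the span of the iterates lying in it leaves an orbit unchanged, so dimension $n+1$ suffices.

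Spirals can be traded for the Stolz regions $\Delta_\kappa=\{z:|1-z|\le\kappa(1-|z|)\}$. For $k\ge4$,
$$\Delta_{k/(4\pi)}\subseteq\Gamma_k\subseteq\Delta_{k+1}.\tag{1}$$
To see this, note that on $\partial\Gamma_k$ the quantity $\log(1/r)=\int_{\pi-|\theta|}^{\pi}\tan(u/k)\,du$ lies between $|\theta|/k$ and $4|\theta|/k$. The first inclusion then follows from $|\theta|\le\pi|1-z|$ and $1-r\le\log(1/r)$. The second follows from $|1-z|\le1-r+r|\theta|$ and $r\log(1/r)\le1-r$.

### 1.3 Prior Work

**Forgetting.** Evron et al. [Evr+22] proved a lower bound $\Omega(n/m)$ for cycles of length $n$, and [Jeo+23] proved the upper bound $O(n^2/m)$. These remain the best dimension-free cyclic bounds in the comparison given in [Evr+26]. Neither takes account of repetitions within a cycle.

**Numerical ranges.** Badea and Seifert [BS16] placed the numerical range of a product of projections in a Stolz domain, and [Jeo+23] found the optimal region for a given number of factors.

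**Long products of few projections.** Halperin's convergence theorem [Hal62] rests on the inequality $\|x-Ax\|^2\le n(\|x\|^2-\|Ax\|^2)$. Sakai [Sak95] replaced $n$ by a constant for words in which every letter recurs with bounded gaps. Kirchheim, Kopecká and Müller [KKM09] obtained a uniform estimate for projections onto a fixed number of lines.

In general, no constant depending only on $T$ works. This follows from the negative solution of the Amemiya–Andô problem by Paszkiewicz [Pas12], Kopecká and Müller [KM14], and Kopecká and Paszkiewicz [KP17]. These constructions are the closest predecessors of ours. In [KP17], $k$ successive projections onto lines are imitated by a word in three projections whose length is at least exponential in $k$. We obtain the whole of $\Gamma_k$ from a word of length $k^{1+O(1/T)}$ in $T$ projections.

### 1.4 Results

**Theorem 1.** *There is an absolute constant $C$ such that*
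$$\frac{n^{2-C/T}}{m}\le F(n,T,m)\le\frac{C\,n^{2-4/T}}{m}.$$
*The upper bound holds for all $T\ge3$ and $n,m\ge1$. The lower bound holds for each $T>C$, all sufficiently large $n$, and all $m\ge n^2$.*

In particular, the improvement to $O(n/m)$ asked about in [Jeo+23] fails even for a bounded number of distinct tasks. Theorem 1 is derived from our main result.

**Theorem 2.** *There is an absolute constant $C$ such that*
$$\Gamma_{\lfloor n^{1-C/T}\rfloor}\subseteq\mathcal W(n,T)\subseteq\Gamma_{\lceil Cn^{1-2/T}\rceil}.$$
*The second inclusion holds for all $T\ge3$ and $n\ge1$. The first holds for each $T>C$ and all sufficiently large $n$, already for a single word.*

The second inclusion is a short induction built on Sakai's argument, and serves to show that the order $1/T$ is correct. The work lies in the first.

To prove it, we specify an orbit through its Gram kernel $\langle x(s),x(t)\rangle$. A step must be orthogonal to every iterate that uses the same subspace. So the kernel should be locally constant at pairs of times when the same letters are in use, much as in Whitney's example [Whi35]. We make a single frequency flat in this sense, at the price of an error at other frequencies, and then treat the error in the same way. Such an iteration is familiar from Nash [Nas54].

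Done directly, this needs new letters for every octave of frequencies. Two devices remove that cost. Recursive time-sharing serves arbitrarily many octaves with a bounded set of symbols. A write-once memory code, an idea of Rivest and Shamir [RS82], then lets $G$ such frequency bands share $O(G)$ letters.

### 1.5 Notation for proof

Inner products are conjugate linear in the first argument, and $\{t\}$ is the fractional part of $t$. Distances in $\mathbb R^2$ use the maximum norm. The symbols $C$ and $O(\cdot)$ refer to absolute constants.

In Section 3 and the supplementary material, an integer $G>317$ is fixed, and $\lesssim$ allows a constant depending only on $G$. We put $\epsilon=1/G$, $B=220G$, and
$$e_\alpha(t)=e^{2\pi i\alpha t},\qquad E_{\alpha\beta}(s,t)=\overline{e_\alpha(s)}\,e_\beta(t),$$
$$p(\alpha)=\max(1,|\alpha|)^{1-\epsilon},\qquad\mu(\alpha)=\min(1,|\alpha|),\qquad v(\alpha)=\mu(\alpha)p(\alpha)^2.$$

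## 2 Bounding $\mathcal W(n,T)$ from outside

Let $x_t=P_{i_t}x_{t-1}$ and $d_t=x_{t-1}-x_t$. The *loss* of this orbit is $\mathcal E=\|x_0\|^2-\|x_n\|^2=\sum_t\|d_t\|^2$.

**Lemma 3.** *For $T\ge2$, we have $\|x_0-x_n\|^2\le2500\,n^{1-2/T}\mathcal E$.*

*Proof.* Suppose some $x_s$ is within $\rho$ of every subspace used. Since $d_t\perp V_{i_t}$, every $u$ satisfies
$$\|x_u-x_s\|^2=\|x_u\|^2-\|x_s\|^2-2\operatorname{Re}\langle x_s,x_u-x_s\rangle\le\mathcal E+2\rho\sqrt{n\mathcal E}.$$
Hence
$$\|x_0-x_n\|^2\le4\mathcal E+8\rho\sqrt{n\mathcal E}.\tag{2}$$

For $T=2$ we may assume that the letters alternate and $n\ge2$. Choose $1\le s<n$ minimizing $\|d_{s+1}\|$. Then (2) applies with $\rho^2=2\mathcal E/n$ and gives the bound $16\mathcal E$.

For $T\ge3$ we use induction. Put $\gamma=1-2/(T-1)$. Cut the word greedily into $N$ maximal blocks with at most $T-1$ letters each, and put $\ell=n/N$. The induction hypothesis, Cauchy–Schwarz and concavity give
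$$\|x_0-x_n\|^2\le2500\,N\ell^\gamma\mathcal E=2500\,n\,\ell^{-2/(T-1)}\mathcal E.\tag{3}$$
This suffices if $N=1$.

Otherwise, for $b<N$ let $\ell_b$ be the length of block $b$, and let $\mathcal E_b$ be the loss in that block together with the next step. We have $\sum_{b<N}(\ell_b/n+\mathcal E_b/2\mathcal E)\le2$. So some $b$ has $\ell_b\le4\ell$ and $\mathcal E_b\le8\mathcal E/N$. This block and the next step use all $T$ letters. By induction, (2) applies to the last iterate of the block with $\rho^2=80000\,\ell^\gamma\mathcal E/N$. Thus
$$\|x_0-x_n\|^2\le2500\,\ell^{(T-2)/(T-1)}\mathcal E.\tag{4}$$
Take the geometric mean of (3) and (4) with weights $1-2/T$ and $2/T$. $\square$

**Corollary 4.** *For $T\ge3$, we have $\mathcal W(n,T)\subseteq\Delta_\kappa$ with $\kappa=Cn^{1-2/T}$.*

*Proof.* Let $\|x_0\|=1$ and $z=\langle x_0,x_n\rangle$, so that $\mathcal E\le2(1-|z|)$. Lemma 3 bounds $1-\operatorname{Re}z=(\|x_0-x_n\|^2+\mathcal E)/2$.

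For the imaginary part, repeat the last letter until $n$ is a power of two. The numbers $a_{st}=\operatorname{Im}\langle x_s,x_t\rangle$ satisfy $a_{t-1,t}=0$ and
$$|a_{su}-a_{st}-a_{tu}|=|\operatorname{Im}\langle x_s-x_t,x_u-x_t\rangle|\le\tfrac12\big(\|x_s-x_t\|^2+\|x_u-x_t\|^2\big).$$
Repeated bisection and Lemma 3 give $|\operatorname{Im}z|\le1250\sum_{2^l<n}2^{l(1-2/T)}\mathcal E\le Cn^{1-2/T}\mathcal E$. $\square$

With (1), this proves the second inclusion of Theorem 2.

## 3 Filling the spiral

### 3.1 Approximate orbits

It is enough to construct sequences that step orthogonally to the subspaces and stay close to them.

**Lemma 5.** *If $u_t-u_{t-1}\perp V_{i_t}$ for $1\le t\le n$, then*
$$\operatorname{Re}\langle u_n,Au_0\rangle\ge\frac{\|u_0\|^2+\|u_n\|^2}2-\sum_t\big(\operatorname{dist}(u_{t-1},V_{i_t})^2+\operatorname{dist}(u_t,V_{i_t})^2\big).$$

*Proof.* Let $x_t$ be the true orbit of $u_0$. Put $r_t=x_t-u_t$ and $P_t^\perp=I-P_{i_t}$. Then $r_t=P_{i_t}r_{t-1}-P_t^\perp u_t$, so
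$$\|r_n\|^2+\sum_t\|P_t^\perp r_{t-1}\|^2=\sum_t\|P_t^\perp u_t\|^2.$$
Also
$$\|u_0\|^2-\|x_n\|^2=\sum_t\|P_t^\perp x_{t-1}\|^2\le2\sum_t\|P_t^\perp r_{t-1}\|^2+2\sum_t\|P_t^\perp u_{t-1}\|^2.$$
Substitute both into $2\operatorname{Re}\langle u_n,x_n\rangle=\|u_n\|^2+\|x_n\|^2-\|r_n\|^2$. $\square$

**Lemma 6.** *Suppose that for every $0<|\phi|\le\pi$, some $z\in\mathcal W_{\mathbf i}$ has $\operatorname{Re}(e^{-i\phi}z)\ge1-|\phi|/(10\kappa)$. Then $\Delta_\kappa\subseteq\mathcal W_{\mathbf i}$.*

*Proof.* If $z\in\Delta_\kappa\setminus\mathcal W_{\mathbf i}$, convex separation gives $|\phi|\le\pi$ with
$$\operatorname{Re}(e^{-i\phi}z)>\cos\phi\qquad\text{and}\qquad\operatorname{Re}(e^{-i\phi}z)>1-|\phi|/(10\kappa).$$
Since $\operatorname{Re}(1-z)\ge|1-z|/\kappa$, the first inequality forces $|\phi|>1/\kappa$. The second gives $|1-z|<|\phi|/10$ and $|z-e^{i\phi}|^2<|\phi|/(5\kappa)<\phi^2/5$. These contradict $|1-e^{i\phi}|\ge2|\phi|/\pi$. $\square$

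### 3.2 Kernels adapted to colorings

An *$\omega$-kernel* is a function $R$ on $\mathbb R^2$ with $R(t,s)=\overline{R(s,t)}$ and $R(s,t+1)=e_\omega(1)R(s,t)$. A smooth one has an expansion $R=\sum_{\alpha,\beta\in\omega+\mathbb Z}\widehat R(\alpha,\beta)E_{\alpha\beta}$. We set
$$\|R\|_*=\sum_{\alpha,\beta}|\widehat R(\alpha,\beta)|\,p(\alpha)p(\beta),\qquad[R]=\max_{1\le|k|\le9}\ \sup|\partial^kR|,$$
and write $R\succeq0$ if $R$ is a positive semidefinite kernel. Let $R^\lambda(s,t)=R(\lambda s,\lambda t)$. For an integer $1\le\lambda\le\max(1,|\omega|)$,
$$\|R^\lambda\|_*\le\lambda^{2-2\epsilon}\|R\|_*,\qquad\lambda^{2-2\epsilon}v(\omega/\lambda)=v(\omega),\qquad\mu(\omega/\lambda)=\mu(\omega).\tag{5}$$

A *coloring* is a step function $f$ on $\mathbb R$. It *separates $(s,t)$ at radius $\rho$* if $f(s')\ne f(t')$ for all $(s',t')$ within $\rho$ of $(s,t)$. A kernel is *$Q$-adapted* to a family of colorings if every point where its gradient is nonzero is separated at radius $1/Q$ by some member of the family.

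A *test* is a question "is $\{\nu t\}\in I$?", where $I$ is an interval and $\nu\in\{1,2,4,\dots\}$. A function of $t$ has *depth* at most $D$ if $D$ adaptively chosen tests determine its value.

**Definition 7.** *A family of $1$-periodic colorings is $(\Omega,Q,\eta)$-good if, for each real $|\omega|\le\Omega$, there are smooth $\omega$-kernels $Y_\omega\succeq0$ and $Z_\omega$ such that $R_\omega=E_{\omega\omega}+Y_\omega+Z_\omega$ is $Q$-adapted to the family and*
$$\|Z_\omega\|_*\le\eta\,v(\omega),\qquad\|Y_\omega\|_*\le2^{B^2+1}v(\omega),\qquad[R_\omega]\le Q\mu(\omega).$$

Call $K$ *admissible* if $K=K_0B^j$ for integers $B\le K_0\le B^2$ and $j\ge0$. The next lemma is the time-sharing step. Its point is that $L$ does not depend on $K$. It is proved in the supplementary material.

**Lemma 8.** *There is $L=O(G^4)$ with the following property. For every sufficiently large admissible $K$, some pair of colorings, each with at most $L$ values and depth $\lesssim\log K$, is $(2^K,2^{21K},1/6)$-good.*

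### 3.3 The word

From now on $K$ is admissible and sufficiently large in terms of $G$. For *levels* $g=1,\dots,G$, put
$$\Omega=2^K,\quad Q=\Omega^{21},\quad\Lambda=\Omega^G,\quad N=16Q^3\Lambda,\quad\lambda_g=\Omega^{g-1},\quad h_g=Q^{-3}/\lambda_g.$$
The *grid* is $N^{-1}\mathbb Z$, and $t^+=t+1/N$.

Choose an odd $q=O(G)$ with $q>4G$ and $q^8\ge L^2$. Encode the pair from Lemma 8 injectively as one coloring $c$ with values in $\mathbb Z_q^8$, and let
$$c_g(t)=c\big(\lambda_gh_g\lfloor t/h_g\rfloor\big).$$

The alphabet has $O(G)$ letters. These are a *pool* consisting of eight copies of $\mathbb Z_q$, sixteen *spare* letters and one *marker* for each level, and two further letters $\sharp$ and $\flat$.

Level $g$ *writes* at time $t$ if $\{t/h_g\}\in[1/4,3/4)$. Starting from $\Sigma_0(t)=\emptyset$, obtain $\Sigma_g(t)$ by adding sixteen new letters to $\Sigma_{g-1}(t)$:

- If level $g$ is not writing, add its spare letters.
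- If it is writing, add two letters from each copy of $\mathbb Z_q$. Choose them so that the elements of $\Sigma_g(t)$ in the $j$th copy sum to the $j$th coordinate of $c_g(t)$.

Two distinct unused residues with a prescribed sum always exist, because at most $4(G-1)+1<q$ values of the first residue are excluded. We choose them by a fixed rule depending only on $\Sigma_{g-1}(t)$ and $c_g(t)$. Since $h_{g-1}/4$ is a multiple of $h_g$, the set $\Sigma_g$ is constant on each interval during which level $g$ writes.

The *active set* $\mathcal A(t)$ consists of the pool and spare letters outside $\Sigma_G(t)$, together with the marker of each level $g$ for which $\{t/h_g\}\in[3/8,5/8]$.

Our word $\mathbf i$ has one *round* for each grid point $t\in[0,1)$. Round $t$ lists the letters of $\mathcal A(t)$, then $\sharp$, then $\flat$.

Let $O_g$ be the set of times at which the marker of level $g$ is active and no level $g'>g$ writes. The next lemma says that at these times, a difference of colors can be detected by active letters.

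**Lemma 9.** *For each level $g$, set of letters $\mathcal A$ and letter $i$, there is a trigonometric polynomial $\chi_{g,\mathcal A,i}=\sum_{\gamma\in\mathbb Z}\widehat\chi_{g,\mathcal A,i}(\gamma)\overline{e_\gamma}$ such that, for grid points $s$ and $t$:*

1. *$\chi_{g,\mathcal A,i}(s)=0$ if $i\notin\mathcal A$ or $i\in\mathcal A(s)$;*
2. *$\sum_i\chi_{g,\mathcal A(t),i}(s)=1$ if $t\in O_g$ and $c_g(s')\ne c_g(t)$ whenever $|s'-s|\le h_g$;*
3. *$\sum_\gamma|\widehat\chi_{g,\mathcal A,i}(\gamma)|\,(1+|\gamma|/\lambda_g)\le Q^4$.*

*Proof.* Let $\Pi_g(s)=\Sigma_g(s)$ if $\{s/h_g\}\in[5/16,11/16]$. Otherwise let $\Pi_g(s)$ contain only the marker of level $g$. No letter of $\Pi_g(s)$ is active at any time within $h_g/32$ of $s$.

Suppose $t\in O_g$ and $c_g(s)\ne c_g(t)$. We claim that $\Pi_g(s)$ meets $\mathcal A(t)$. This is clear in the marker case. In the other case, $\Sigma_g(s)$ and $\Sigma_g(t)$ have the same size and different sums, so some letter lies in $\Sigma_g(s)\setminus\Sigma_g(t)$. That letter is active at $t$, because the higher levels then add only their own spare letters.

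Order the alphabet. Let $u$ be the indicator of the grid points $s$ at which $i$ is the first letter of $\Pi_g(s)\cap\mathcal A$. Let $\chi_{g,\mathcal A,i}(s)$ be the average of $u$ over the grid points within $h_g/32$ of $s$, expanded in frequencies $|\gamma|\le N/2$. Properties 1 and 2 follow.

Rescaling by $\lambda_g$ and rounding down to a multiple of $h_g$ turn a test into a test or a constant. So $u$ has depth $D\lesssim\log K$. On the grid modulo $1$, a test is the indicator of an interval in a quotient cyclic group. Its Fourier coefficients therefore have $\ell^1$ norm at most $C\log N$. This norm is submultiplicative, so summing over the outcomes of the tests gives
$$\|\widehat u\|_1\le(C\log N)^D=o(Q)\qquad(K\to\infty).$$
Averaging multiplies $|\widehat u(\gamma)|$ by at most $\min(1,16/(h_g|\gamma|))$. Hence the sum in property 3 is at most $17Q^3\|\widehat u\|_1\le Q^4$. $\square$

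We also need the kernels of level $g$ to move only during $O_g$. A staircase change of time achieves this, as shown in the supplementary material.

**Lemma 10.** *Let $|\omega|\le\Lambda$, and let $g$ be the largest level with $\lambda_g\le\max(1,|\omega|)$. There are smooth $\omega$-kernels $S_\omega$ and $Z'_\omega$ such that:*

1. *$S_\omega\succeq E_{\omega\omega}+Z'_\omega$ and $\|Z'_\omega\|_*\le v(\omega)/4$;*
2. *$\sum_{\alpha,\beta}|\widehat S_\omega(\alpha,\beta)|\max(\lambda_g,|\alpha|)^{1-\epsilon}|\beta|\lesssim Q^2v(\omega)$;*
3. *if $t$ is a grid point and $S_\omega(s,t^+)\ne S_\omega(s,t)$, then $t\in O_g$, and $c_g(s')\ne c_g(t)$ whenever $|s'-s|\le h_g$.*

### 3.4 The subspaces

**Proposition 11.** *The word $\mathbf i$ has length at most $\Omega^{G+64}$, and $\mathcal W_{\mathbf i}\supseteq\Delta_\kappa$ for $\kappa=\Omega^{G-252}$.*

*Proof.* The length is $\lesssim N=16\,\Omega^{G+63}$. We verify the hypothesis of Lemma 6. Fix $0<|\phi|\le\pi$ and put $\omega_0=\phi/2\pi$. The frequencies $\omega,\alpha,\beta,\xi$ below lie in $\omega_0+\mathbb Z$, and $s,t$ are grid points.

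*Step 1: assigning increments to letters.* For $|\omega|\le\Lambda$, with $g$ as in Lemma 10, put
$$H_{\omega,t,i}(s)=\chi_{g,\mathcal A(t),i}(s)\big(S_\omega(s,t^+)-S_\omega(s,t)\big).$$
By Lemma 9(2) and Lemma 10(3),
$$\sum_iH_{\omega,t,i}(s)=S_\omega(s,t^+)-S_\omega(s,t).\tag{6}$$
The coefficient of $\overline{e_\xi}$ in $H_{\omega,t,i}$ has modulus at most $k_\omega(\xi)/N$, where
$$k_\omega(\xi)=2\pi\sum_{\mathcal A,i}\ \sum_{\alpha+\gamma=\xi}\ \sum_\beta|\widehat\chi_{g,\mathcal A,i}(\gamma)|\,|\widehat S_\omega(\alpha,\beta)|\,|\beta|.$$
There are $\lesssim1$ pairs $(\mathcal A,i)$, and $p(\alpha+\gamma)\le\max(\lambda_g,|\alpha|)^{1-\epsilon}(1+|\gamma|/\lambda_g)$. So Lemma 9(3) and Lemma 10(2) give
$$\sum_\xi k_\omega(\xi)p(\xi)\le Q^7v(\omega).\tag{7}$$

*Step 2: making the kernel positive.* Define
$$\rho_\omega(\alpha)=\frac{k_\omega(\alpha)}{4Q^7p(\alpha)},\qquad b(\omega,\alpha)=\rho_\omega(\alpha)+\sum_\beta|\widehat{Z'_\omega}(\alpha,\beta)|\frac{p(\beta)}{p(\alpha)}.$$
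Weighted diagonal dominance, Lemma 10(1), (7) and $v\le p^2$ give
$$S_\omega+\sum_\alpha b(\omega,\alpha)E_{\alpha\alpha}\succeq E_{\omega\omega}+\sum_\alpha\rho_\omega(\alpha)E_{\alpha\alpha},\qquad\sum_\alpha b(\omega,\alpha)v(\alpha)\le\frac{v(\omega)}2.\tag{8}$$
For $|\omega|>\Lambda$, put $S_\omega=E_{\omega\omega}$ and $k_\omega=\rho_\omega=b(\omega,\cdot)=0$. Then (8) still holds.

By the second part of (8), a Neumann series gives $a\ge0$ with
$$a(\alpha)=\mathbf 1_{\alpha=\omega_0}+\sum_\omega a(\omega)b(\omega,\alpha),\qquad\sum_\omega a(\omega)v(\omega)\le2|\omega_0|.\tag{9}$$
Let $S$, $k$ and $\rho$ be the sums of $S_\omega$, $k_\omega$ and $\rho_\omega$ with weights $a(\omega)$. Summing the first part of (8) with these weights, and using (9), yields
$$S\succeq E_{\omega_0\omega_0}+\sum_\alpha\rho(\alpha)E_{\alpha\alpha}.\tag{10}$$

*Step 3: the vectors.* Choose vectors $x(s)$ spanning a space $\mathcal H$, and $y(s)$ spanning a space $\mathcal H'$, with
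$$\langle x(s),x(t)\rangle=S(s,t),\qquad\langle y(s),y(t)\rangle=\sum_{|\omega|>\Lambda}a(\omega)E_{\omega\omega}(s,t).$$
Both are $\omega_0$-kernels. Hence $x(s+1)=e^{i\phi}x(s)$, likewise for $y$, and both spaces are finite dimensional. By (10), $\|x(0)\|\ge1$. By (9), $\|y(s)\|^2\le2|\omega_0|\Omega^2/\Lambda^2$.

Put $H_{t,i}=\sum_{|\omega|\le\Lambda}a(\omega)H_{\omega,t,i}$. For any finitely supported scalars $z_s$, Cauchy–Schwarz and (10) give
$$\Big|\sum_s\overline{z_s}H_{t,i}(s)\Big|^2\le\Big(\sum_{\alpha:\,\rho(\alpha)>0}\frac{k(\alpha)^2}{N^2\rho(\alpha)}\Big)\Big\|\sum_sz_sx(s)\Big\|^2.$$
By (7) and (9), the first factor is at most $8Q^{14}|\omega_0|/N^2$. So there is $D_{t,i}\in\mathcal H$ with
$$\langle x(s),D_{t,i}\rangle=H_{t,i}(s),\qquad\|D_{t,i}\|\lesssim\zeta:=Q^4|\phi|^{1/2}/\Lambda.$$
By Lemma 9(1), $D_{t,i}=0$ unless $i\in\mathcal A(t)$, and $D_{t,i}\perp x(s)$ whenever $i\in\mathcal A(s)$.

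Put $d_t=y(t^+)-y(t)$ and $D_t=x(t^+)-x(t)-\sum_iD_{t,i}$. By (6),
$$\langle x(s),D_t\rangle=\langle y(s),d_t\rangle\qquad\text{for all }s.\tag{11}$$
It follows that
$$\|x(t^+)-x(t)\|^2=\sum_i\langle x(t^+)-x(t),D_{t,i}\rangle+\|d_t\|^2.$$
Since $\|d_t\|\lesssim\zeta$, we obtain $\|x(t^+)-x(t)\|\lesssim\zeta$, and then $\|D_t\|\lesssim\zeta$.

*Step 4: the approximate orbit.* In $\mathcal H\oplus\mathcal H'$, define
$$V_i=\operatorname{span}\{(x(s),0):i\in\mathcal A(s)\}\quad(i\ne\sharp,\flat),$$
$$V_\sharp=\operatorname{span}\{(x(s),-y(s))\},\qquad V_\flat=\mathcal H\oplus0.$$
Round $t$ starts at $(x(t),0)$. Add $(D_{t,i},0)$ for each active letter $i$, then $(D_t,d_t)$ for $\sharp$, and then $(0,-d_t)$ for $\flat$. The round ends at $(x(t^+),0)$. Each step is orthogonal to its subspace; for $\sharp$ this is (11).

Every point visited in the round is at distance $\lesssim\zeta$ from $(x(t),0)$. That point lies in each subspace used in the round except possibly $V_\sharp$, and it is within $\|y(t)\|\lesssim\zeta$ of $V_\sharp$. So the sum in Lemma 5 is $\lesssim N\zeta^2\lesssim Q^{11}|\phi|/\Lambda$.

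The sequence runs from $u_0=(x(0),0)$ to $e^{i\phi}u_0$, and $\|u_0\|\ge1$. By Lemma 5, the point $z=\langle u_0,Au_0\rangle/\|u_0\|^2$ satisfies
$$\operatorname{Re}(e^{-i\phi}z)\ge1-\frac{Q^{12}|\phi|}{10\Lambda}=1-\frac{|\phi|}{10\kappa}$$
for large $K$, uniformly in $\phi$. The word does not depend on $\phi$, so Lemma 6 applies. $\square$

*Proof of Theorem 2.* Only the first inclusion remains. The alphabet has at most $C_0G$ letters for an absolute constant $C_0$, so take $G=\lfloor T/C_0\rfloor$. Given a large $n$, take the largest admissible $K$ with $\Omega^{G+64}\le n$, and extend the word to length $n$ by repeating its last letter. Consecutive admissible numbers have ratio at most $1+1/B$, so $n\le\Omega^{G+65}$. Hence $\kappa\ge n^{1-317/G}$, and (1) completes the proof. $\square$

## 4 Application to cyclic forgetting

*Proof of the upper bound in Theorem 1.* Crouzeix and Palencia [CP17] proved that $\|f(A)\|\le(1+\sqrt2)\sup_{W(A)}|f|$ for every matrix $A$ and polynomial $f$. On $\Delta_\kappa$ we have $|z^m(1-z)|\le\kappa/m$. So Corollary 4 gives $\|A^m(I-A)\|\le Cn^{1-2/T}/m$.

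The pass that starts at $w=A^mw_0$ visits each subspace in the word. By Lemma 3,
$$\operatorname{dist}(w,V_{i_t})^2\le2500\,n^{1-2/T}(\|w\|^2-\|Aw\|^2)\le5000\,n^{1-2/T}\|A^m(I-A)\|.$$
Average over $t$. $\square$

*Proof of the lower bound in Theorem 1.* Section 3 gives a word of length $\lfloor n/5\rfloor$ in $\lfloor(T-3)/2\rfloor$ letters whose numerical ranges cover $\Delta_\kappa$, where $\kappa=n^{1-C/T}$. Let $U$ be any normal operator on a space $H$, with spectrum in $\Delta_\kappa$. Taking a direct sum over its eigenvalues gives a product along this word whose compression to $H$ is $U$. Follow this product by the projection onto $H$, and call the result a *run* for $U$.

Put $r=\lfloor\kappa/8\rfloor$, $H_0=\mathbb C^r$ and $H=H_0\oplus\mathbb Ce$, where $e$ is a unit vector. Define
$$f=r^{-1/2}(1,\dots,1),\qquad U=\operatorname{diag}(e^{2\pi ij/m})_{j=1}^r,\qquad\rho^2=\frac{r\kappa}{16m},$$
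$$u=\rho f+\sqrt{1-\rho^2}\,e,\qquad R=I-(2-2/\kappa)uu^*.$$
Since $m\ge n^2$, we have $r\le m$ and $\rho^2\le1/128$. Both $R$ and $(1-1/m)U$ are normal with spectrum in $\Delta_\kappa$.

Embed everything in one space, and let the cycle consist of:

1. a run for $R$;
2. repetitions of the projection onto $V=RH_0$;
3. the same run for $R$, followed by the projection onto $H_0$;
4. a run for $(1-1/m)U$.

This uses at most $T$ distinct tasks. Choose the number of repetitions to make the length exactly $n$. Then $V$ occupies at least a quarter of the cycle. On $H_0$, one pass acts as
$$A_0=(1-1/m)\,U(I-\tau ff^*),\qquad\tau=\big(1-(1-2/\kappa)^2\big)\rho^2\le\frac r{4m}.$$

Let $r_j=((I-\tau ff^*)U^*)^jf-U^{-j}f$. Then $r_j=(I-\tau ff^*)U^*r_{j-1}-\tau ff^*U^{-j}f$. Convexity of the squared modulus, applied to the component along $f$, gives
$$\|r_j\|^2\le\|r_{j-1}\|^2+\tau|\langle f,U^{-j}f\rangle|^2.$$
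By Parseval, $\sum_{j=1}^m|\langle f,U^{-j}f\rangle|^2=m/r$. Hence $\|r_m\|\le1/2$, and $\|(A_0^*)^mf\|\ge1/8$. So for some unit $w_0\in H_0$, the iterate $w=A_0^mw_0$ satisfies $|\langle f,w\rangle|\ge1/8$.

Finally, $R^{-1}=I-auu^*$ with $a\ge2$, and $\|R^{-1}\|\le2$. Since $R^{-1}e\perp V$,
$$\operatorname{dist}(w,V)\ge\tfrac12|\langle R^{-1}e,w\rangle|\ge\rho\sqrt{1-\rho^2}\,|\langle f,w\rangle|\ge\rho/16.$$
The forgetting is therefore at least $\rho^2/1024$, which is at least an absolute constant times $\kappa^2/m$. Enlarging $C$ gives the stated bound. $\square$

## 5 Future Work

Theorem 2 places the loss in the exponent between $2/T$ and $C/T$. Our value of $C$ is large, so the lower bounds carry no information for small $T$. Does $T$ times this loss converge as $T\to\infty$, and to what?

The word in Section 3.3 is highly structured. Can one estimate the order of the spiral in $\mathcal W_{\mathbf i}$ from simple statistics of a given word $\mathbf i$?

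# Supplementary material

## A Proof of Lemma 8

Put $\Omega_0=2^{B^2}$. Fix an even smooth function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Goodness is preserved when $\Omega$ decreases or $Q$ increases.

### A.1 A fixed band of frequencies

**Lemma 12.** *Some family of $M_0=O(G^3)$ colorings, each with eight values and depth at most $8$, is $(\Omega_0,Q,1/8)$-good for all large $Q$.*

*Proof.* Let $|\omega|\le\Omega_0$, and let $\nu=\pm2\Omega_0$ have the sign of $\omega$. Put
$$r=e_\omega+\frac{\omega}{\nu-\omega}\,e_{\omega-\nu}.$$
Then $r(t-s)=E_{\omega\omega}+Y_\omega$, with $Y_\omega\succeq0$ and $\|Y_\omega\|_*\le2\Omega_0|\omega|\le2\Omega_0v(\omega)$. The derivative $r'=2\pi i\omega(e_\omega-e_{\omega-\nu})$ vanishes at the integers.

For $\delta\le1/\Omega_0$, let $g(u)=\psi(u/\delta)(r(u)-r(0))$. Taylor's theorem gives $|g^{(k)}|\le C|\omega|\Omega_0\delta^{2-k}$ for $0\le k\le9$. Hence the Fourier transform satisfies
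$$|\widehat g(\alpha)|\le C|\omega|\Omega_0\delta^3(1+\delta|\alpha|)^{-4}.$$
Put $Z_\omega(s,t)=-\sum_{j\in\mathbb Z}e_\omega(j)\,g(t-s-j)$. This is an $\omega$-kernel with
$$\|Z_\omega\|_*=\sum_{\alpha\in\omega+\mathbb Z}|\widehat g(\alpha)|\,p(\alpha)^2\le C|\omega|\Omega_0\delta^{2\epsilon}.$$
We can make this at most $v(\omega)/8$ with $\log_2(1/\delta)=O(G^3)$. Also $[R_\omega]\lesssim|\omega|\lesssim\mu(\omega)$.

By construction, $R_\omega$ is constant on each strip $|t-s-j|\le\delta$ with $j\in\mathbb Z$. Take the colorings $\lfloor8\{2^lt\}\rfloor$ for $0\le l\le\log_2(1/\delta)$. If $d=\operatorname{dist}(t-s,\mathbb Z)\ge\delta$, then $2^ld\in[1/4,1/2]$ for one of these $l$. That coloring separates $(s,t)$ at radius $\delta/8$. $\square$

### A.2 Time-sharing

Put $M=BM_0$, $L=20M$ and $I_j=[(j-1)/M,j/M)$. Let $f_1,\dots,f_M$ be colorings with values in $\{0,\dots,L-1\}$, and let $\nu$ be a power of two. We define two new colorings. The *clock* is $\lfloor L\{\nu t\}\rfloor$. The *display* equals $f_j(t)$ when $\{\nu t\}\in I_j$.

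**Lemma 13.** *Let $R$ be a smooth $\omega$-kernel that is $Q$-adapted to a subfamily $\{f_j:j\in\mathcal J\}$ of $1$-periodic colorings, and let $\nu\ge8Q\ge8$. Then there is a smooth $\omega$-kernel $\widetilde R$, which is $2L\nu$-adapted to the clock and display, such that*
$$\|\widetilde R-R\|_*\lesssim Q^8\nu^{-\epsilon}[R],\qquad[\widetilde R]\lesssim\nu^9[R].$$

*Proof.* Label each point of $\mathbb R^2$ by the first $j\in\mathcal J$ for which $f_j$ separates it at radius $1/(2Q)$. If there is none, use a fixed element of $\mathcal J$. Smooth the indicators of the labels with a symmetric mollifier of radius $1/(8Q)$. This gives a symmetric, periodic partition of unity $(\chi_j)_{j\in\mathcal J}$ whose derivatives of order $k\le9$ are $O(Q^k)$.

Let $\theta_j$ rise smoothly from $0$ to $1$, with derivative supported in the middle third of $I_j$. Put $h=1/\nu$. For $y=(s,t)$, let $\sigma=\{\nu s\}$, $\tau=\{\nu t\}$, and
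$$z=y-h(\sigma,\tau),\qquad z_j=z+h(\theta_j(\sigma),\theta_j(\tau)),\qquad\Psi=\psi(L(\sigma-\tau)/2).$$
Define
$$\widetilde R(y)=\sum_j\big((1-\Psi)\chi_j(y)+\Psi\chi_j(z)\big)R(z_j).$$
This is an $\omega$-kernel, and
$$\widetilde R(y)-R(y)=\sum_j\chi_j(y)\big(R(z_j)-R(y)\big)+\Psi\sum_j\big(\chi_j(z)-\chi_j(y)\big)\big(R(z_j)-R(y)\big).\tag{12}$$

*Size.* Regard $(\sigma,\tau)\in[0,1]^2$ as independent of $(s,t)$. The first sum in (12) is smooth and periodic in $\sigma$ and $\tau$, because each $\theta_j(\sigma)-\sigma$ is. The second vanishes near the boundary of the square, since there either $\Psi=0$ or all the $z_j$ coincide. Thus $\widetilde R$ is smooth. Differentiating (12), and using $Q\le\nu$, gives $[\widetilde R]\lesssim\nu^9[R]$.

In the first sum, split $R(z_j)-R(y)$ into an increment in $s$, an increment in $t$, and a mixed second difference. Group the mixed differences with the second sum. Then (12) becomes
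$$Z_1(s,t,\sigma)+Z_2(s,t,\tau)+Z_3(s,t,\sigma,\tau).$$
Writing differences as integrals of derivatives shows that
$$\|Z_1\|_{C^7},\ \|Z_2\|_{C^7}\lesssim Q^8h[R],\qquad\|Z_3\|_{C^7}\lesssim Q^8h^2[R].$$

The Fourier coefficient of $Z_l$ at $(\alpha,\beta,a,b)$ is $\lesssim\|Z_l\|_{C^7}(1+|\alpha|+|\beta|+|a|+|b|)^{-7}$. On substituting $\sigma=\nu s$ and $\tau=\nu t$, it multiplies $E_{\alpha+a\nu,\beta+b\nu}$. We have $p(\alpha+a\nu)\le(1+|\alpha|+|a|)\nu^{1-\epsilon}$, and the factor $\nu^{1-\epsilon}$ may be dropped when $a=0$. Summing gives
$$\|\widetilde R-R\|_*\lesssim Q^8\big(h\nu^{1-\epsilon}+h^2\nu^{2-2\epsilon}\big)[R]\lesssim Q^8\nu^{-\epsilon}[R].$$

*Adaptedness.* Suppose $\nabla\widetilde R(y)\ne0$. If $\operatorname{dist}(\sigma-\tau,\mathbb Z)\ge2/L$, the clock separates $y$ at radius $1/(2L\nu)$. So assume this distance is less than $2/L$.

At distance less than $h/(3M)$ from a point of $h\mathbb Z^2$, all the $z_j$ equal that point and $\widetilde R$ is constant. Hence $y$ is not that close to $h\mathbb Z^2$. It follows that $\sigma,\tau\in(0,1)$ and $|\sigma-\tau|<2/L$.

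Near $y$, therefore, $z$ is constant and $\widetilde R=\sum_j\chi_j(z)R(z_j)$. So for some $j$ we have $\chi_j(z)\ne0$ and $\nabla R(z_j)\ne0$, and one of $\sigma,\tau$ lies in the middle third of $I_j$. Then both $\sigma$ and $\tau$ lie in $I_j$, at distance more than $1/L$ from its ends.

Since $\chi_j(z)\ne0$, some $y'$ within $1/(8Q)$ of $z$ has label $j$. Both $y$ and $z_j$ are within $1/(4Q)$ of $y'$. Some member of the subfamily separates $z_j$ at radius $1/Q$, and hence separates $y'$ at radius $1/(2Q)$. By the labeling rule, $f_j$ separates $y'$ at that radius. So $f_j$ separates $y$ at radius $1/(4Q)$, and the display separates $y$ at radius $1/(2L\nu)$. $\square$

### A.3 The recursion

*Proof of Lemma 8.* Suppose we have an $(\Omega,Q,\eta)$-good family of at most $M_0$ colorings, each with at most $L$ values. Assume that $\Omega$ and $Q$ are powers of two, and that $Q$ is large in terms of $G$.

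List the rescaled colorings $f(\lambda t)$, for $f$ in the family and $\lambda\in\{1,\Omega,\dots,\Omega^{B-1}\}$. Pad the list to length $M$ with constants. Form the clock and display at frequency
$$\nu=\Omega^BQ^{11G}.$$
We claim that this pair is $(\Omega^B,\nu^{10},\eta+1/Q)$-good.

Given $|\omega|\le\Omega^B$, take the largest listed $\lambda\le\max(1,|\omega|)$. Then $|\omega/\lambda|\le\Omega$. Apply Lemma 13 to $R=R_{\omega/\lambda}$ in the variable $\lambda t$, in which the clock has frequency $\nu/\lambda\ge Q^{11G}$. The $\omega$-kernel $\widetilde R^\lambda$ is $2L\nu$-adapted to the pair. By (5),
$$\|\widetilde R^\lambda-R^\lambda\|_*\lesssim Q^{-2}v(\omega),\qquad[\widetilde R^\lambda]\lesssim Q\nu^9\mu(\omega).$$
Again by (5), the rescaled kernels $Y_{\omega/\lambda}^\lambda$ and $Z_{\omega/\lambda}^\lambda$ satisfy their former bounds with $v(\omega)$ in place of $v(\omega/\lambda)$. The claim follows for large $Q$.

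Now let $K=K_0B^j$. Start from Lemma 12 with parameters $(2^{K_0},Q_0,1/8)$, where $Q_0$ is a large power of two depending only on $G$. Apply the claim $j$ times.

The final value of $\Omega$ is $2^K$. The final error is at most $1/8+2/Q_0\le1/6$. The depth is at most $L+jM\lesssim\log K$. Since $B=220G$, each step replaces the ratio $r=\log Q/\log\Omega$ by $10+r/2$. So this ratio is at most $21$ for all large $j$, uniformly in $K_0$. $\square$

## B Proof of Lemma 10

Put $\lambda=\lambda_g$, $\omega'=\omega/\lambda$ and $h=Q^{-3}$. Then $|\omega'|\le\Omega$. Let $R=R_{\omega'}$ be the kernel supplied by Lemma 8.

Fix a smooth $\varphi\ge0$ of integral $1$ supported in $[-1/16,1/16]$, and let $\Phi$ be its $1$-periodization. Define $\theta:[0,1]\to[0,1]$ by $\theta(0)=0$, $\theta(1)=1$ and
$$\theta'(\sigma)\ \propto\ \varphi(\sigma-\tfrac12)\prod_{j=1}^{G-g}\Phi(\Omega^j\sigma).$$
Expanding each $\Phi$ in its Fourier series and using dominated convergence shows that the integral of the right side tends to $1$ as $\Omega\to\infty$. The Fourier coefficients of the product over $j$ have $\ell^1$ norm $\lesssim1$, and $\widehat\varphi$ decays rapidly. Hence
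$$\sup_{a\in\mathbb R}\ \sum_{k\in\mathbb Z}\Big|\int_0^1\theta'(\sigma)e^{-2\pi i(a+k)\sigma}\,d\sigma\Big|\lesssim1.\tag{13}$$

Define the staircase interpolation
$$Jf(t)=f(lh)+\theta(t/h-l)\big(f(lh+h)-f(lh)\big),\qquad l=\lfloor t/h\rfloor.$$
The function $Je_\beta$ has frequencies $\xi\in\beta+h^{-1}\mathbb Z$. The coefficient of its derivative at $\xi$ is
$$h^{-1}(e_\beta(h)-1)\int_0^1\theta'(\sigma)e^{-2\pi i\xi h\sigma}\,d\sigma.$$
We claim that $u=Je_\beta-e_\beta$ satisfies
$$\sum_\xi|\widehat u(\xi)|\,|\xi|\lesssim|\beta|,\qquad\sum_\xi|\widehat u(\xi)|\,p(\xi)\lesssim h^\epsilon|\beta|.\tag{14}$$
The first bound follows from (13). For the second, note that $p(\xi)\le(2h)^\epsilon|\xi|$ when $|\xi|\ge1/(2h)$. At most one frequency is smaller than this. For that frequency, $|\widehat u(\xi)|\le\sup|u|\le4\pi h|\beta|$ and $p(\xi)\le h^{\epsilon-1}$.

Let $\widetilde R$ be the result of applying $J$ to $R$ in both variables, and put $S_\omega=\widetilde R^\lambda$.

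*Property 1.* By (14),
$$\|\widetilde R-R\|_*\lesssim h^\epsilon\sum_{\alpha,\beta}|\widehat R(\alpha,\beta)|\,(|\alpha|+|\beta|+|\alpha\beta|).$$
For $|\alpha|,|\beta|\le Q$, the last factor is at most $3Q^{2\epsilon}p(\alpha)p(\beta)$. So in this range $Y_{\omega'}+Z_{\omega'}$ contributes $\lesssim Q^{2\epsilon}v(\omega')$ to the sum. The term $E_{\omega'\omega'}$ contributes $2|\omega'|+|\omega'|^2\le3Q^{2\epsilon}v(\omega')$. Outside this range, $|\widehat R(\alpha,\beta)|\le[R]\max(|\alpha|,|\beta|)^{-9}$, so the contribution is $\lesssim\mu(\omega')$.

Thus $\|\widetilde R-R\|_*\lesssim Q^{-\epsilon}v(\omega')$, which is at most $v(\omega')/12$ for large $K$. By (5), property 1 holds with $Z'_\omega=(Z_{\omega'}+\widetilde R-R)^\lambda$.

*Property 2.* By (14) and rescaling, the sum in question is
$$\lesssim\lambda^{2-\epsilon}\sum_{\alpha,\beta}|\widehat R(\alpha,\beta)|\,(1+|\alpha|)\,|\beta|\lesssim\lambda^{2-\epsilon}[R]\le\Lambda^\epsilon Q\,v(\omega)\le Q^2v(\omega).$$
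The second inequality uses the decay of the Fourier coefficients of $\partial_tR$.

*Property 3.* Suppose $S_\omega(s,t^+)\ne S_\omega(s,t)$. Then $\theta'(\{t'/h_g\})\ne0$ for some $t'\in[t,t^+]$. Since $1/N\le h_G/16$, we get $\{t/h_g\}\in[3/8,5/8]$, and $\operatorname{dist}(t/h_{g'},\mathbb Z)\le1/8$ for all $g'>g$. So $t\in O_g$.

The points $\lambda(s,t)$ and $\lambda(s,t^+)$ lie in one closed cell of the lattice $h\mathbb Z^2$. On that cell, $\widetilde R$ is a convex combination of the four corner values of $R$. So $R$ is not constant on the cell, and $c$ separates some point of the cell at radius $1/Q$. If $|s'-s|\le h_g$, then $c_g(s')$ and $c_g(t)$ are values of $c$ at points within $3h\le1/Q$ of the two coordinates of that point. Hence they differ. $\square$
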